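\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm,right=2.5cm,top=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem*{thmnonumber}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\olom}{\overline{\Omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\f}{\varphi}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dive}{div}

\title{On the exact recovery of arbitrary measures by the Benamou--Brenier energy}
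\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a sampling theorem for dynamic inverse problems regularized with the Benamou--Brenier energy, in which the required bandwidth is set by the motion and not by the image. Let a positive measure be transported by an unknown potential flow with spatial frequencies at most $n$, and let its Fourier coefficients up to frequency $K$ be observed in time. For almost every such flow and $K\ge 2n$, minimizing the energy recovers every measure exactly, together with its velocity. No sparsity or regularity of the measure is needed, and the threshold $2n$ is sharp. We then treat noisy and time-discrete data, with an error estimate that is optimal up to an iterated logarithm, and we show that the number of curves in sparse minimizers cannot be bounded independently of the number of sampling times.
\end{abstract}

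\maketitle

\section{Introduction}

Optimal transport measures the cost of rearranging mass, and it has therefore become a natural prior for imaging objects that move while they are being observed. It has been used in this way in magnetic resonance imaging \cite{bf}, emission tomography \cite{ssw} and radio interferometry \cite{radio}. In these applications a single time frame carries too little information to determine the image. The hope is that coupling the frames through a transport energy supplies what is missing.

The usual coupling is the kinetic energy of Benamou and Brenier \cite{bb}. Given a density $\rho$ and a momentum $m$ on $X:=(0,1)\times\olom$, and parameters $\alpha\ge0$, $\beta>0$, one sets
\begin{equation}\label{eq:J}
B(\rho,m):=\frac12\int_X\Big|\frac{dm}{d\rho}\Big|^2d\rho\,,\qquad
J_{\alpha,\beta}(\rho,m):=\beta B(\rho,m)+\alpha\norm{\rho}\,,
\end{equation}
under the constraint $\partial_t\rho+\dive m=0$. Bredies and Fanzon \cite{bf} developed the corresponding regularization theory for observations that are continuous in time. Bredies, Carioni, Fanzon and Romero \cite{bcfr} proved that the nonzero extremal points of the unit ball of $J_{\alpha,\beta}$ are single particles moving along curves. Using the representer theorems of \cite{boyer,bc}, they deduced that observations at $N$ times, each with values in a finite-dimensional space $H$, admit a minimizer made of at most $N\dim H$ curves. They also asked whether this bound can be lowered. Their work led to algorithms \cite{dgcg,dt}, and the experiments in \cite{dgcg} succeed with data from which no single frame can be recovered. The theory does not explain this success. The representer theorem does not compare the minimizer with the true object, and the uniqueness result of \cite{bf} requires injective observations at almost every time.

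\smallskip

Our aim is to determine how many measurements the energy needs in order to return the true object. We take for $\Omega$ the torus $\T^d$ or an open subset of it. Let $V_K$ be the space of real trigonometric polynomials of degree at most $K$ in each variable, and let $A\colon\M(\T^d)\to V_K$ be the low-pass filter, which retains the Fourier coefficients with $|k|_\infty\le K$. Given the data of an evolution $t\mapsto\rho^\dagger_t$, consider the convex problem
\begin{equation}\label{eq:P}
\min_{(\rho,m)}\ J_{\alpha,\beta}(\rho,m)\quad\text{subject to}\quad A\rho_t=A\rho_t^\dagger\quad\text{for all }t\in[0,1]\,.
\end{equation}
We prove the following (see Theorems \ref{thm:main} and \ref{thm:stab}). The words ``almost every'' refer to prevalence \cite{hsy}, recalled in Section \ref{sec:prel}.

\begin{thmnonumber}
Let $d,n,r\ge1$ be integers. Almost every potential $u\in C^r([0,1];V_n)$ has the following properties. Let $\rho_t^\dagger$ be any curve of probability measures on $\olom$ transported by the flow of $\nabla u$, and let $m^\dagger=\nabla u\,\rho^\dagger$.
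\begin{itemize}
\item[i)] If $K\ge2n$, then $(\rho^\dagger,m^\dagger)$ is the unique solution of \eqref{eq:P}.
\item[ii)] If $K<2n$ and $\supp\rho_0^\dagger$ has an interior point, then $(\rho^\dagger,m^\dagger)$ does not solve \eqref{eq:P}.
\item[iii)] Let $K\ge2n$, let the data be taken at $N\le\infty$ equispaced times with noise level $\delta>0$, and suppose $h:=\delta+1/N\le1/16$. Then each Tikhonov minimizer with $\alpha=\beta=\delta$ satisfies, in the flat norm,
\[
\max_{t\in[0,1]}\norm{\rho_t-\rho^\dagger_t}_\flat\le C\,\frac{\log\log(1/h)}{\log(1/h)}\,,
\]
with $C$ depending only on $u$ and $K$.
\end{itemize}
\end{thmnonumber}

Problem \eqref{eq:P} contains no information on $u$. The theorem thus says that sampling at twice the bandwidth of the unknown \emph{velocity} determines the \emph{image} at all frequencies. For $n=1$, the same $5^d$ real measurements per time recover any number of point sources, however close together, as well as any density and any fractal measure. This generality has a cost in stability: for no band-limited flow can any method guarantee an error of smaller order than $1/\log(1/\delta)$ (Proposition \ref{prop:lower}). We also give an explicit smooth flow for which the Tikhonov minimizers attain exactly this order.

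The proof has two parts. If $K\ge2n$, the energy $B$ differs from the kinetic energy relative to $\nabla u$ by a quantity that depends only on the data. This is the classical Hamilton--Jacobi calibration of \cite{bb}, which also underlies action matching \cite{am}. It forces every minimizer to move with the true velocity. The main work is then to show that the low modes of a transported \emph{signed} measure control all the others (Theorem \ref{thm:obs}). On a short time window, a suitable complex perturbation of the velocity turns a low mode into a Cauchy transform of the measure. A Remez inequality transfers this information to small real random perturbations. There are enough independent windows to treat all measures at once.

\smallskip

The closest recovery results known to us concern sparse objects. Extending static super-resolution \cite{cfg}, Alberti, Ammari, Romero and Wintz \cite{aarw} and Holler, Schl\"uter and Wirth \cite{hsw} recover finitely many particles moving along straight lines, provided that several frames can be reconstructed individually. The idea that motion increases resolution is classical in multi-frame imaging \cite{ppk}. For \emph{known} dynamics it is studied in dynamical sampling \cite{acmt} and in ensemble observability \cite{chen,zwea}, where optimal transport has also been used for tracking \cite{ck}. See \cite{mdh} for a linearized analysis with mobile sensors. Our observability theorem is related in spirit to the universal inputs of Sussmann \cite{sus} and to control through low modes \cite{as}. To our knowledge, exact recovery of arbitrary measures, with unknown motion and finitely many fixed sensors, has not been proved before.

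Finally, our results limit the scope of the sparse representation in \cite{bcfr}. For fixed $\alpha,\beta>0$ and smooth data, the time-continuous problem can have a unique minimizer with any prescribed initial measure in a small ball. For a bounded density, every sparse minimizer of the problem with $N$ samples of the same data needs at least $c(\log N)^d$ curves (Corollary \ref{cor:diffuse}).

\section{Mathematical setting and preliminary results}\label{sec:prel}

Let $\T^d:=\R^d/2\pi\Z^d$ and let $\Omega\subset\T^d$ be open and nonempty. After rescaling, this includes the bounded domains of \cite{bcfr}. We write $\M(Y)$ and $\M^+(Y)$ for the finite signed and positive Borel measures on $Y$, and $\norm{\mu}$ for the total variation. Constants $c,C>0$ may change from line to line.

For $k\in\Z^d$ put $|k|:=\sum_j|k_j|$, $e_k(x):=e^{\ii k\cdot x}$ and $\hat\mu(k):=\int e_k\,d\mu$. Thus $V_K$ consists of the real functions in the span of $\{e_k:|k|_\infty\le K\}$. We equip $H:=V_K$ with the $L^2$ product and define $A$ by
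\[
\langle A\mu,\f\rangle_H=\int\f\,d\mu\qquad\text{for all }\f\in V_K\,.
\]
We use two weak norms on $\M(\T^d)$:
\[
\norm{\mu}_\flat:=\sup\Big\{\int\f\,d\mu\ :\ |\f|\le1,\ |\nabla\f|\le1\Big\}\,,\qquad
\norm{\mu}_*:=\max_{k\in\Z^d}8^{-|k|}|\hat\mu(k)|\,.
\]
In the first, $\f$ may be taken either Lipschitz or $C^1$. On probability measures it induces a distance equivalent to the $1$-Wasserstein distance.

Let $\D$ be the set of pairs $(\rho,m)$ with $\rho\in\M^+(X)$ and $m=\tilde v\rho$, $\tilde v\in L^2_\rho(X;\R^d)$, such that $\int(\partial_tf+\nabla f\cdot\tilde v)\,d\rho=0$ for all $f\in C_c^1((0,1)\times\T^d)$. The functional $J_{\alpha,\beta}$ is given by \eqref{eq:J} on $\D$ and equals $+\infty$ elsewhere. The next lemma is standard, see \cite[Section 8.1]{ags} and \cite[Section 2]{bcfr}.

\begin{lem}[Properties of the continuity equation]\label{lem:ce}
If $(\rho,\tilde v\rho)\in\D$, then $\rho=dt\otimes\rho_t$ for a narrowly continuous curve $\rho_t\in\M^+(\olom)$, $t\in[0,1]$, of constant mass $\norm{\rho}$. For $f\in C^1([0,1]\times\T^d)$,
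\begin{equation}\label{eq:ce}
\int f_t\,d\rho_t-\int f_s\,d\rho_s=\int_s^t\!\!\int(\partial_\tau f+\nabla f\cdot\tilde v)\,d\rho_\tau\,d\tau\,.
\end{equation}
In particular $\norm{\rho_t-\rho_s}_\flat^2\le2\norm{\rho}\,B(\rho,\tilde v\rho)\,|t-s|$.
\end{lem}

Let $\V_n:=C([0,1];V_n^d)$ be the space of band-limited velocity fields. For $v\in\V_n$, let $\Phi_{s,t}$ be the flow of $v$ from time $s$ to time $t$, and let $\Phi_t:=\Phi_{0,t}$. For $\mu\in\M(\T^d)$ we write $\mu_t:=(\Phi_t)_\#\mu$. A positive measure $\mu$ is \emph{admissible} for $v$ if $\supp\mu_t\subset\olom$ for all $t$, which is automatic when $\Omega=\T^d$. In this case
\[
T_v\mu:=\big(dt\otimes\mu_t,\ v\,dt\otimes\mu_t\big)\in\D\,.
\]
The energy of $(\rho,m)=(\rho,\tilde v\rho)\in\D$ relative to $v$ is
\[
B_v(\rho,m):=\frac12\int_X|\tilde v-v|^2\,d\rho\,.
\]

\begin{lem}[Properties of $B_v$]\label{lem:rel}
Let $(\rho,m)\in\D$.
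\begin{itemize}
\item[i)] If $u\in C^1([0,1];V_n)$, then $P:=\partial_tu+\frac12|\nabla u|^2$ belongs to $C([0,1];V_{2n})$, and for $K\ge2n$,
\begin{equation}\label{eq:cal}
B(\rho,m)=B_{\nabla u}(\rho,m)+\langle A\rho_1,u_1\rangle_H-\langle A\rho_0,u_0\rangle_H-\int_0^1\langle A\rho_t,P_t\rangle_H\,dt\,.
\end{equation}
\item[ii)] If $v\in\V_n$, then $\norm{\rho_t-(\Phi_t)_\#\rho_0}_\flat^2\le C\norm{\rho}\,B_v(\rho,m)$ for all $t$, with $C$ depending only on $v$.
\end{itemize}
\end{lem}

\begin{proof}
For i), integrate $\frac12|\tilde v|^2=\frac12|\tilde v-\nabla u|^2+\tilde v\cdot\nabla u-\frac12|\nabla u|^2$ and use \eqref{eq:ce} with $f=u$. For ii), let $\f\in C^1(\T^d)$ and $f_s:=\f\circ\Phi_{s,t}$. Then $\partial_sf+v\cdot\nabla f=0$ and $|\nabla f|\le C\norm{\nabla\f}_\infty$. By \eqref{eq:ce},
\[
\int\f\,d\rho_t-\int\f\circ\Phi_t\,d\rho_0=\int_0^t\!\!\int\nabla f\cdot(\tilde v-v)\,d\rho_s\,ds\,,
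\]
and the Cauchy--Schwarz inequality concludes.
\end{proof}

We denote by $S_\sigma$ the strip $\{x\in\CC^d:|\operatorname{Im}x|_\infty\le\sigma\}$.

\begin{lem}[Properties of $\norm{\cdot}_*$]\label{lem:star}
The following hold.
\begin{itemize}
\item[i)] $\norm{\mu}_*\le\norm{\mu}_\flat$. If $\norm{\mu}\le1$ and $\norm{\mu}_*\le e^{-L}$ with $L\ge1$, then $\norm{\mu}_\flat\le C/L$.
\item[ii)] For $R>0$ there are $\sigma,\theta\in(0,1)$ and $C_1\ge1$, depending only on $R,n,d$, with the following property. If $v\in\V_n$ and $|v|\le R$, then each $\Phi_{s,t}$ extends holomorphically to a neighbourhood of $S_\sigma$, maps $S_\sigma$ into $S_1$, and
\begin{equation}\label{eq:holder}
\norm{\mu_t}_*\le C_1\norm{\mu_s}_*^\theta\qquad\text{for all }s,t\in[0,1]\text{ and }\norm{\mu}\le2\,.
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
i) The first claim follows from $|\hat\mu(k)|\le\max(1,|k|)\norm{\mu}_\flat$. By Jackson's theorem, each test function for the flat norm is within uniform distance $C/D$ of an element of $V_D$, whose Fourier coefficients are then bounded by $C$. Hence $\norm{\mu}_\flat\le C/D+C(2D+1)^d8^{dD}e^{-L}$. Take $D=\lceil L/(8d)\rceil$.

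ii) The field $v$ is real on $\R^d$ and has bounded derivatives on $S_1$. Thus $|\operatorname{Im}v|_\infty\le\Lambda|\operatorname{Im}x|_\infty$ on $S_1$, with $\Lambda=\Lambda(R,n,d)$. Gronwall's lemma gives the extension with $\sigma=e^{-\Lambda}/2$. The periodic function $e_k\circ\Phi_{s,t}$ is bounded by $e^{|k|}$ on $S_\sigma$, so its $l$-th Fourier coefficient is bounded by $e^{|k|-\sigma|l|}$. Since $e<8$, we get
\[
\norm{\mu_t}_*\le\sum_{l\in\Z^d}e^{-\sigma|l|}|\hat\mu_s(l)|\,.
\]
Choose $\theta$ with $8^\theta=e^{\sigma/2}$ and insert $|\hat\mu_s(l)|\le2\,(8^{|l|}\norm{\mu_s}_*)^\theta$.
\end{proof}

A subset of a Banach space $E$ is \emph{prevalent} if it contains a Borel set $\mathcal G$ with the following property: there is a random element $W$ of $E$, with compactly supported law, such that $\PP(u+W\in\mathcal G)=1$ for every $u\in E$. A property holds for \emph{almost every} $u$ if it holds on a prevalent set. Prevalent sets are dense and stable under countable intersections, and in finite dimension they are the sets of full Lebesgue measure \cite{hsy}. The complement of a proper closed subspace is prevalent.

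\section{Characterization of the sampling threshold}\label{sec:main}

In this section we determine for which $K$ problem \eqref{eq:P} recovers the measures transported by a band-limited potential flow. For $v\in\V_n$ define the seminorm
\[
O_v(\mu):=\max_{t\in[0,1]}\ \max_{|k|_\infty\le1}|\hat\mu_t(k)|\,,\qquad\mu\in\M(\T^d)\,.
\]
For $0<\eps\le1/16$ set
\[
\ell_0(\eps):=\log(1/\eps)\,,\qquad\ell_1(\eps):=\frac{\log(1/\eps)}{\log\log(1/\eps)}\le\ell_0(\eps)\,.
\]

\begin{definition}[Observable fields]\label{def:obs}
Let $\ell\in\{\ell_0,\ell_1\}$. A field $v\in\V_n$ is \emph{$\ell$-observable} if there is $C\ge1$ such that, for all $\mu\in\M(\T^d)$ and $\eps\in(0,1/16]$,
\begin{equation}\label{eq:obs}
\norm{\mu}\le1\ \text{ and }\ O_v(\mu)<\eps\quad\Longrightarrow\quad\norm{\mu}_*\le Ce^{-\ell(\eps)/C}\,.
\end{equation}
\end{definition}

For such a field, $O_v(\mu)=0$ implies $\mu=0$. Our recovery result reads as follows.

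\begin{thm}\label{thm:main}
Let $n,r\ge1$, $\alpha\ge0$, $\beta>0$ and $u\in C^r([0,1];V_n)$. Let $\mu$ be admissible for $\nabla u$, and set $(\rho^\dagger,m^\dagger):=T_{\nabla u}\mu$.
\begin{itemize}
\item[i)] If $K\ge2n$, then $(\rho^\dagger,m^\dagger)$ solves \eqref{eq:P}. It is the only solution if $\nabla u$ is $\ell_1$-observable, and also if $d=1$ and $\nabla u\not\equiv0$.
\item[ii)] If $K<2n$, if $u_t\notin V_{n-1}$ for some $t$, and if $\supp\mu$ has an interior point, then $(\rho^\dagger,m^\dagger)$ does not solve \eqref{eq:P}.
\end{itemize}
For almost every $u$, the field $\nabla u$ is $\ell_1$-observable and $u_t\notin V_{n-1}$ for some $t$.
\end{thm}

Exceptional potentials do exist. If $\Omega=\T^d$ and $u$ does not depend on $x_1$, the two densities $1\pm\cos((K+1)x_1)$ produce the same data and the same energy. We prove Theorem \ref{thm:main} in Section \ref{sub:proofmain}, after establishing the observability estimate on which it rests.

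\subsection{The observability estimate}\label{sub:obs}

\begin{thm}\label{thm:obs}
Let $n,r\ge1$. For almost every $u\in C^r([0,1];V_n)$, the field $\nabla u$ is $\ell_1$-observable. So is almost every $v\in C^r([0,1];V_n^d)$.
\end{thm}

We perturb the velocity by the gradients of
\[
\psi_a(x):=-2\sum_{j=1}^d(a_j\cos x_j+a_{d+j}\sin x_j)\,,\qquad a\in\CC^{2d}\,.
\]
For real $a$ we have $\psi_a\in V_1$. The key lemma says that one small random perturbation makes a given measure visible with probability at least $1/2$, even when the background field is much larger than the perturbation. Set
\[
q:=nd+2d+2\,.
\]

\begin{lem}[One time window]\label{lem:window}
For $R>0$ there are $L_0\ge1$ and $\lambda_0\in(0,1)$, depending only on $R,n,d$, such that the following holds. Let $L\ge L_0$ be an integer and let $I$ be a compact interval of length $\tau\le L^{-q}$. Let $b\in C(I;V_n^d)$ satisfy $|b|\le R$, and let $\eta\in C(I)$ satisfy $\eta\ge0$ and $\int_I\eta=1$. Denote by $Y^a$ the flow map across $I$ of the field $b+\eta\nabla\psi_a$. Suppose that $\norm{\nu}\le1$ and $\norm{\nu}_*\ge e^{-L}$. If $\xi$ is uniformly distributed in $[-1,1]^{2d}$ and $0<\lambda\le\lambda_0$, then
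\[
\PP\Big(\max_{|\kappa|_\infty\le1}\Big|\int e_\kappa\circ Y^{\lambda\xi}\,d\nu\Big|\le\lambda^{2L}\Big)\le\frac12\,.
\]
\end{lem}

\begin{proof}
Choose $k$ with $\norm{\nu}_*=8^{-|k|}|\hat\nu(k)|$. This frequency plays the role of the central index in Wiman--Valiron theory. The hypotheses give $|k|\le L$ and $|\hat\nu(k)|\ge e^{-L}$. A reflection $x_j\mapsto-x_j$ preserves the hypotheses and only changes the sign of $a_{d+j}$, so we may assume $k_j\ge0$ for all $j$. Put
\[
\kappa_j:=\min(k_j,1)\,,\qquad F(a):=\int e_\kappa\circ Y^a\,d\nu\,.
\]
If $|a|_\infty\le1/8$, then $|\partial_j\psi_a|\le\frac12\cosh1<0.8$ on $S_1$. Moreover $\tau|b|\le0.1$ on $S_1$ when $L_0$ is large. Hence trajectories starting at real points stay in the interior of $S_1$. It follows that $F$ is holomorphic near the polydisc $\{|a|_\infty\le1/8\}$, and $|F|\le e^d$ on it.

\smallskip
\noindent\textit{Step 1: a complex slice.}
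For $w\in\CC^d$ with $|w|_\infty\le1/8$, take $a=(w/2,\ii w/2)$, so that $\psi_a=-\sum_jw_je^{\ii x_j}$. In the variables $\zeta_j=e^{-\ii x_j}$ the flow equation becomes
\begin{equation}\label{eq:zeta}
\dot\zeta_j=-\eta(t)w_j-\ii\zeta_jb_j\,,
\end{equation}
where $b_j$ is a Laurent polynomial in $\zeta$ with exponents in $[-n,n]^d$. On the region
\[
Z:=\{\zeta\ :\ (16L)^{-1}\le|\zeta_j|\le16\text{ for all }j\}
\]
we have $|\zeta_jb_j|\le CL^{nd}$. Let $\varrho:=(1+1/L)/8$, and consider initial points with $\varrho\le|\zeta_j|\le1/\varrho$ for all $j$. If $b=0$, the solution of \eqref{eq:zeta} runs along the segment from $\zeta$ to $\zeta-w$, on which all coordinates have modulus between $(8L)^{-1}$ and $9$. For general $b$, the solution differs from this one by at most $C\tau L^{nd}$ as long as it stays in $Z$. For large $L_0$ this is less than $(16L)^{-1}$. Therefore the solution stays in the interior of $Z$ throughout $I$, and its endpoint $\zeta'$ depends holomorphically on $(\zeta,w)$. Moreover
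\begin{equation}\label{eq:err}
\prod_j(\zeta_j')^{-\kappa_j}=\prod_j(\zeta_j-w_j)^{-\kappa_j}+E(\zeta,w)\,,\qquad|E|\le C\tau L^{nd+d+1}\,.
\end{equation}

\smallskip
\noindent\textit{Step 2: a large Taylor coefficient.}
By Cauchy's estimates on the polyannulus, the Laurent coefficient of $\zeta^{-l}=e_l$ in $E(\cdot,w)$ is bounded by $C\tau L^{nd+d+1}\varrho^{|l|}$. For $|l|\le2L$ we have
\[
\varrho^{|l|}|\hat\nu(l)|\le(1+1/L)^{2L}\norm{\nu}_*\le e^2\norm{\nu}_*\,.
\]
Since $\varrho\le1/4$, we also have $\sum_{|l|>2L}\varrho^{|l|}|\hat\nu(l)|\le3^d4^{-L}\le3^d\norm{\nu}_*$. Summing over $l$ gives
\begin{equation}\label{eq:err2}
\Big|\int E(\cdot,w)\,d\nu\Big|\le C\tau L^{nd+2d+1}\norm{\nu}_*\le\frac CL\,8^{-|k|}|\hat\nu(k)|\,.
\end{equation}
Now integrate \eqref{eq:err} against $\nu$. The left side gives $F(w/2,\ii w/2)$. For real $x$,
\[
(\zeta_j-w_j)^{-1}=\sum_{l\ge1}w_j^{l-1}e^{\ii lx_j}\,,
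\]
so the first term on the right contributes exactly $\hat\nu(k)$ to the coefficient of $w^{k-\kappa}$. By \eqref{eq:err2} and Cauchy's estimates, the second contributes at most $C|\hat\nu(k)|/L$. For large $L_0$, this coefficient therefore has modulus at least $e^{-L}/2$.

The same coefficient equals $2^{-|k-\kappa|}$ times a sum of at most $2^{|k-\kappa|}$ Taylor coefficients of $F$ of order $|k-\kappa|$, each multiplied by a power of $\ii$. Thus $F$ has a Taylor coefficient at $0$ of order at most $L$ and modulus at least $e^{-L}/2$.

\smallskip
\noindent\textit{Step 3: return to real perturbations.}
Consider the Taylor polynomial of degree $3L$ of $\xi\mapsto F(\lambda\xi)$. By Cauchy's estimates on complex lines through $0$, the remainder on the cube $[-1,1]^{2d}$ is at most $2e^d(8\lambda)^{3L+1}\le\lambda^{2L}$, provided $\lambda_0$ is small. By Step 2, either the real or the imaginary part of this polynomial, call it $Q$, has a coefficient of modulus at least $\frac14(\lambda/e)^L$.

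We use two classical inequalities for real polynomials of degree at most $D$ in $2d$ variables. Bernstein's inequality, applied in each variable, bounds such a polynomial on the unit polydisc, and hence all its coefficients, by $3^{2dD}$ times its maximum modulus on the cube. The Remez inequality of Brudnyi and Ganzburg \cite{bg} bounds that maximum by $(8d/s)^D$ times the supremum on any subset of the cube of relative measure $s$.

If the assertion were false, then $|Q|\le2\lambda^{2L}$ on a set of relative measure at least $1/2$. We would obtain
\[
\tfrac14(\lambda/e)^L\le3^{6dL}(16d)^{3L}\cdot2\lambda^{2L}\,,
\]
which fails for all $L\ge1$ when $\lambda_0$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:obs}]
Fix $\eta\in C_c^\infty(0,1)$ with $\eta\ge0$ and $\int\eta=1$. Let $\xi_{j,i}$, for $j\ge1$ and $0\le i<2^j$, be independent and uniformly distributed in $[-1,1]^{2d}$. Define
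\[
W:=\sum_{j\ge1}W_j\,,\qquad W_j(t,x):=\lambda_j\sum_{i=0}^{2^j-1}2^j\eta(2^jt-i)\,\psi_{\xi_{j,i}}(x)\,,\qquad\lambda_j:=2^{-j(r+2)}\,.
\]
The norm of $W_j$ in $C^r([0,1];V_1)$ is at most $C2^{-j}$, so the law of $W$ has compact support in this space. The map $v\mapsto O_v(\mu)$ is continuous on $\V_n$. Hence the fields satisfying \eqref{eq:obs} with a given $C$ form a closed set, and the $\ell_1$-observable fields form a Borel set. Both assertions will thus follow if we show that, for each fixed $v^0\in\V_n$, the field $v:=v^0+\nabla W$ is almost surely $\ell_1$-observable.

Let $R$ be a deterministic bound for $|v^0|+\sum_j|\nabla W_j|$, and take $\theta,C_1$ from Lemma \ref{lem:star}. For a large integer $L$, choose $j$ with $L^q\le2^j<2L^q$, and set
\[
\mathcal K_L:=\{\mu\ :\ \norm{\mu}\le1,\ \norm{\mu}_*\ge C_1e^{-\theta L}\}\,,\qquad\eps_L:=\lambda_j^{2L}\,.
\]
Then $\log(1/\eps_L)\le CL\log L$.

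Fix $\mu\in\mathcal K_L$. By \eqref{eq:holder}, we have $\norm{\mu_t}_*\ge e^{-L}$ for every $t$ and every realization of $W$. Consider the window $I=[i2^{-j},(i+1)2^{-j}]$. Condition on all variables of levels other than $j$, and on $\xi_{j,i'}$ for $i'<i$. This determines the field $b:=v-\nabla W_j$ and the measures $\mu_t$ for $t\le i2^{-j}$, while $\xi_{j,i}$ remains uniform. By Lemma \ref{lem:window}, the conditional probability that all modes $|\kappa|_\infty\le1$ of $\mu_{(i+1)2^{-j}}$ have modulus at most $\eps_L$ does not exceed $1/2$. Running through the $2^j$ windows, we obtain
\begin{equation}\label{eq:single}
\PP\big(O_v(\mu)\le\eps_L\big)\le2^{-L^q}\,.
\end{equation}

Define $\eps'$ by $8^dC_1(\eps')^\theta=\eps_L/2$. To approximate elements of $\mathcal K_L$ within $\eps'$ in $\norm{\cdot}_*$, only $C\log^d(1/\eps')$ Fourier coefficients matter, and each lies in the unit disc. So $\mathcal K_L$ contains a deterministic $\eps'$-net with at most
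\[
\exp\big(C\log^{d+1}(1/\eps')\big)\le\exp\big(C(L\log L)^{d+1}\big)
\]
elements. If $\mu,\mu'\in\mathcal K_L$ and $\norm{\mu-\mu'}_*\le\eps'$, then $O_v(\mu-\mu')\le\eps_L/2$ by \eqref{eq:holder}. Applying \eqref{eq:single} to the elements of the net gives
\[
\PP\big(O_v(\mu)\le\eps_L/2\text{ for some }\mu\in\mathcal K_L\big)\le\exp\big(C(L\log L)^{d+1}\big)\,2^{-L^q}\,.
\]
As $q>d+1$, the right side is summable in $L$. By the Borel--Cantelli lemma, almost surely $O_v>\eps_L/2$ on $\mathcal K_L$ for all large $L$.

Fix such a realization. For small $\eps$ let $L:=\lfloor c\,\ell_1(\eps)\rfloor$, with $c$ so small that $\eps\le\eps_L/2$. If $\norm{\mu}\le1$ and $O_v(\mu)<\eps$, then $\mu\notin\mathcal K_L$, that is, $\norm{\mu}_*<C_1e^{-\theta L}$. This is \eqref{eq:obs} for small $\eps$. The remaining values of $\eps$ are covered by enlarging $C$.
\end{proof}

\subsection{An explicit observable flow}

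For a suitably chosen flow the iterated logarithm can be removed. The construction is a smooth version of Schoenberg's curve \cite{sch}. It uses the fact, discovered by Diederich and Forn\ae ss \cite{df}, that a smooth curve need not be pluripolar.

\begin{prop}\label{prop:explicit}
There is $u\in C^\infty([0,1];V_1)$ with $u_0=u_1=0$ such that $\nabla u$ is $\ell_0$-observable. Its flow can be taken arbitrarily close to the identity, uniformly in space and time.
\end{prop}

\begin{proof}
Let $\chi\in C^\infty(\R;[0,1])$ be $2$-periodic, equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac23,1]$. Fix $\varsigma\in(0,1]$, put $s_l:=\varsigma\,16^{-(l+1)^2}$, and define
\[
g_j(t):=\sum_{l\ge0}s_l\,\chi(3^{dl+j-1}\cdot2t)\,,\qquad
u(t,x):=-\sum_{j=1}^d\frac{2\dot g_j(t)}{1-g_j(t)^2}\cos x_j\,.
\]
The $g_j$ are smooth, take values in $[0,\varsigma/15]$, and vanish together with their derivatives at $t=0$ and $t=1$. If $2t=\sum_{i\ge0}2b_i3^{-i-1}$ with $b_i\in\{0,1\}$, then $\chi(3^i\cdot2t)=b_i$. Hence the curve $g$ passes through every point of $\mathcal C^d$, where
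\[
\mathcal C:=\Big\{\sum_{l\ge0}b_ls_l\ :\ b_l\in\{0,1\}\Big\}\,.
\]
Two points of $\mathcal C$ whose digits first differ at place $l$ are at least $s_l/2$ apart. The uniform measure on the digits thus has logarithmic energy at most $\sum_l2^{-l}\log(2/s_l)<\infty$, and $\mathcal C$ has positive capacity. By the two-constants theorem \cite[Section 4.3]{ran}, there is $\vartheta>0$ with the following property: a holomorphic function that is bounded by $1$ on $\{|w|<1/2\}$ and by $\eps\le1$ on $\mathcal C$ is bounded by $\eps^\vartheta$ on $\{|w|\le1/8\}$.

In the variables $z_j=e^{\ii x_j}$ the flow equation is $\dot z_j=\dot g_j(z_j^2-1)/(1-g_j^2)$. Its solution is $z_j(t)=(z_j-g_j(t))/(1-g_j(t)z_j)$, which is within $C\varsigma$ of the initial point $z_j$ and satisfies
\begin{equation}\label{eq:mob}
\frac{z_j(t)^{\pm1}+g_j(t)}{1-g_j(t)^2}=\frac{z_j^{\pm1}}{1-g_j(t)z_j^{\pm1}}\,.
\end{equation}
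Let $\norm{\mu}\le1$ and $O_{\nabla u}(\mu)<\eps$. For $\kappa\in\{-1,0,1\}^d$ set
\[
F_\kappa(w):=\int\prod_{j:\,\kappa_j\ne0}\frac{z_j^{\kappa_j}}{1-w_jz_j^{\kappa_j}}\,d\mu\,.
\]
Then $|F_\kappa|\le2^d$ for $|w|_\infty\le1/2$. By \eqref{eq:mob}, $F_\kappa(g(t))$ is a linear combination of the $\hat\mu_t(k)$ with $|k|_\infty\le1$, and the moduli of the coefficients sum to at most $2^d$. So $|F_\kappa|\le2^d\eps$ on $\mathcal C^d$. Applying the two-constants theorem in one variable at a time, we find $|F_\kappa|\le2^d\eps^{\vartheta^d}$ for $|w|_\infty\le1/8$. Each $\hat\mu(k)$ is a Taylor coefficient of order at most $|k|$ of $F_\kappa$, where $\kappa_j=\operatorname{sign}k_j$. Cauchy's estimates now give $\norm{\mu}_*\le2^d\eps^{\vartheta^d}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sub:proofmain}

The final assertion follows from Theorem \ref{thm:obs}, since $C^r([0,1];V_{n-1})$ is a proper closed subspace. The constraint in \eqref{eq:P} fixes the mass, so the problem amounts to minimizing $B$.

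\smallskip
\noindent\textit{Part 1: recovery for $K\ge2n$.}
By \eqref{eq:cal}, every $(\rho,m)\in\D$ satisfying the constraint obeys
\[
B(\rho,m)-B(\rho^\dagger,m^\dagger)=B_{\nabla u}(\rho,m)\ge0\,.
\]
Hence $(\rho^\dagger,m^\dagger)$ is a solution, and every solution has $B_{\nabla u}(\rho,m)=0$. By Lemma \ref{lem:rel} ii), such a pair equals $T_{\nabla u}\rho_0$. The signed measure $\nu:=\rho_0-\mu$ then satisfies $A\nu_t=0$ for all $t$. If $\nabla u$ is $\ell_1$-observable, we conclude that $\nu=0$.

Suppose instead that $d=1$ and $\partial_xu=\sum_jv_j(t)e_j\not\equiv0$. Let $j_0$ be the largest index with $v_{j_0}\not\equiv0$. Since $\partial_xu$ is real and has mean zero, $1\le j_0\le n$. Take an open interval $I$ on which $v_{j_0}\ne0$. We have
\[
\frac d{dt}\hat\nu_t(k)=\ii k\sum_{|j|\le j_0}v_j(t)\,\hat\nu_t(k+j)\,.
\]
Assume that $\hat\nu_t(k)=0$ on $I$ for $|k|\le D$, where $D\ge K$. Choosing $k=D+1-j_0$ gives $\hat\nu_t(D+1)=0$ on $I$, and conjugation gives $\hat\nu_t(-D-1)=0$. By induction $\nu_t=0$ on $I$, and so $\nu=0$.

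\smallskip
\noindent\textit{Part 2: failure for $K<2n$.}
By continuity, $u_{t_0}\notin V_{n-1}$ for some $t_0\in(0,1)$. Write $u_{t_0}=\sum c_ke_k$. After permuting the coordinates, the lexicographically largest $k$ with $c_k\ne0$ has $k_1=n$. Let $P=\partial_tu+\frac12|\nabla u|^2$. The coefficient of $e_{2k}$ in $P_{t_0}$ is $-\frac12(k\cdot k)c_k^2\ne0$, so $P_{t_0}\notin V_K$.

Let $U$ be the interior of $\supp\mu$, and choose $\chi\in C_c^\infty(U)$ with $\chi\ge0$ and $\chi\not\equiv0$. By analyticity,
\[
\langle f,g\rangle_t:=\int\chi\,\nabla f(\Phi_t)\cdot\nabla g(\Phi_t)\,d\mu
\]
is a scalar product on $V_{2n}$ modulo constants. It is of class $C^1$ in $t$. Let $\f_1,\dots,\f_M$ be a basis of $V_K$ modulo constants, and let $g_t$ be the component of $P_{t_0}$ orthogonal to $V_K$ for $\langle\cdot,\cdot\rangle_t$. Then $\langle P_t,g_t\rangle_t>0$ at $t=t_0$, and hence on an open interval $I\subset(0,1)$ containing $t_0$. For $s\in\R$ and $a\in\R^M$ define
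\[
\Psi_{t,s,a}:=\Phi_t+\chi\,\nabla\Big(sg_t+\sum_ja_j\f_j\Big)(\Phi_t)\,,\qquad
\mathcal F_i(t,s,a):=\int\big(\f_i\circ\Psi_{t,s,a}-\f_i\circ\Phi_t\big)\,d\mu\,.
\]
At $(s,a)=(0,0)$, the quantities $\mathcal F$, $\partial_t\mathcal F$ and $\partial_s\mathcal F$ vanish, while $\partial_a\mathcal F$ is the invertible matrix $(\langle\f_i,\f_j\rangle_t)$. Both $\mathcal F$ and $\partial_t\mathcal F$ are smooth in $(s,a)$, uniformly in $t$. For small $s$, the implicit function theorem gives a $C^1$ function $a(t,s)$ with
\[
\mathcal F(t,s,a(t,s))=0\,,\qquad a=O(s^2)\,,\qquad|\partial_ta|+|\partial_sa|=O(|s|)\,.
\]
Take $\eta\in C_c^\infty(I)$ with $\eta\ge0$ and $\eta\not\equiv0$, and let $\Psi_t$ be the map above with $s=\eps\eta(t)$ and $a=a(t,\eps\eta(t))$. For small $\eps>0$, each $\Psi_t$ is a diffeomorphism of $\T^d$. It agrees with $\Phi_t$ outside $\supp\chi$, and maps $\supp\chi$ into $\Phi_t(U)\subset\olom$. Hence $\rho_t:=(\Psi_t)_\#\mu$, with velocity $\dot\Psi_t\circ\Psi_t^{-1}$, defines a pair $(\rho,m)\in\D$. It satisfies the constraint because $\mathcal F=0$.

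Finally, $\ddot\Phi_t=\nabla P_t(\Phi_t)$, $\dot\Psi_t-\dot\Phi_t=O(\eps)$, and $\Psi_t=\Phi_t$ outside $I$. Integrating by parts in time,
\begin{align*}
B(\rho,m)-B(\rho^\dagger,m^\dagger)&=-\int_0^1\!\!\int\ddot\Phi_t\cdot(\Psi_t-\Phi_t)\,d\mu\,dt+O(\eps^2)\\
&=-\eps\int_I\eta(t)\langle P_t,g_t\rangle_t\,dt+O(\eps^2)\,.
\end{align*}
This is negative for small $\eps>0$, which completes the proof. \qed

\begin{rem}
Part 1 remains valid if further measurements of the true evolution are imposed. It therefore covers any time-dependent acquisition scheme that always includes the frequencies $|k|_\infty\le2n$. The restriction to potential flows comes from the model: among the velocities producing a given smooth positive density, $B$ selects a gradient \cite[Section 8.4]{ags}. The restriction disappears if the modes $|k|_\infty\le n$ of the momentum are measured as well. Indeed, for $v\in\V_n$,
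\[
B(\rho,m)=B_v(\rho,m)+\int_Xv\cdot dm-\frac12\int_X|v|^2\,d\rho\,,
\]
and for $K\ge2n$ the last two terms are then fixed by the data. By Theorem \ref{thm:obs} and the argument of Part 1, almost every $v\in C^r([0,1];V_n^d)$ gives exact recovery of all admissible measures.
\end{rem}

\section{Application to stable reconstruction with optimal transport regularization}

We now allow noise, discrete sampling in time and errors in the motion model. For finite $N$ let $\omega_N:=\frac1N\sum_{i=1}^N\delta_{t_i}$ with $t_i:=(i-\frac12)/N$, and let $\omega_\infty$ be the Lebesgue measure on $[0,1]$. Write $\norm{\cdot}_N$ for the norm of $L^2(\omega_N;H)$. Given data $y\in L^2(\omega_N;H)$ and $\alpha,\beta>0$, consider the Tikhonov problem
\begin{equation}\label{eq:tik}
\min_{(\rho,m)\in\D}\ G(\rho,m)\,,\qquad G(\rho,m):=J_{\alpha,\beta}(\rho,m)+\frac12\norm{A\rho-y}_N^2\,.
\end{equation}
For $N=\infty$ this is the model of \cite{dgcg,bf}, and for finite $N$ it is that of \cite[Section 4.2]{bcfr}. Minimizers exist by the direct method, as in those papers.

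\begin{thm}\label{thm:stab}
Let $K\ge2n$, $\ell\in\{\ell_0,\ell_1\}$ and $u\in C^1([0,1];V_n)$, with $\nabla u$ being $\ell$-observable. There is $C$, depending only on $u$ and $K$, such that the following holds. Let $\delta>0$ and $N\le\infty$ satisfy $h:=\delta+1/N\le1/16$. Suppose that $(\rho^\dagger,m^\dagger)\in\D$ and $y$ satisfy
\[
\norm{\rho^\dagger}\le1\,,\qquad B_{\nabla u}(\rho^\dagger,m^\dagger)\le\delta\,,\qquad\norm{A\rho^\dagger-y}_N\le\delta\,.
\]
Then every minimizer $(\rho,m)$ of \eqref{eq:tik} with $\alpha=\beta=\delta$ satisfies, for all $t\in[0,1]$,
\begin{equation}\label{eq:rates}
B_{\nabla u}(\rho,m)\le Ch^{1/4}\,,\qquad
\norm{\rho_t-\rho_t^\dagger}_*\le Ce^{-\ell(h)/C}\,,\qquad
\norm{\rho_t-\rho_t^\dagger}_\flat\le\frac C{\ell(h)}\,.
\end{equation}
\end{thm}

The theorem applies with $\ell=\ell_1$ to almost every $u$. The velocity is then recovered at a power rate, and each fixed Fourier coefficient, measured or not, at the rate $h^{c/\log\log(1/h)}$. For the flow of Proposition \ref{prop:explicit} it applies with $\ell=\ell_0$. The next result shows that the last estimate in \eqref{eq:rates} is then optimal in its dependence on the noise, even among methods that know the velocity.

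\begin{prop}\label{prop:lower}
Let $v\in\V_n$ and let $K$ be arbitrary. Assume that the flow of $v$ keeps some ball inside $\olom$. For all small $\delta>0$ there are admissible probability measures $\mu^\pm$ with
\[
\max_{t\in[0,1]}\norm{A\mu_t^+-A\mu_t^-}_H\le\delta\,,\qquad\norm{\mu^+-\mu^-}_\flat\ge\frac c{\log(1/\delta)}\,,
\]
where $c>0$ does not depend on $\delta$.
\end{prop}

\subsection{Proofs of Theorem \ref{thm:stab} and Proposition \ref{prop:lower}}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
We have $B(\rho^\dagger,m^\dagger)\le2\delta+\norm{\nabla u}_\infty^2$. Dividing the inequality $G(\rho,m)\le G(\rho^\dagger,m^\dagger)$ by $\delta$ gives
\begin{equation}\label{eq:min}
B(\rho,m)+\norm{\rho}+\frac1{2\delta}\norm{A\rho-y}_N^2\le B(\rho^\dagger,m^\dagger)+\norm{\rho^\dagger}+\frac\delta2\le C\,.
\end{equation}
Thus both pairs have bounded mass and energy, and $g_t:=A(\rho_t-\rho_t^\dagger)$ satisfies $\norm{g}_N^2\le Ch$. The left sides in \eqref{eq:rates} are bounded, so we may assume that $h$ is small.

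\smallskip
\noindent\textit{Step 1: the data are matched at all times.}
By Lemma \ref{lem:ce}, $g$ is bounded in $C^{1/2}([0,1];H)$. Each $t$ belongs to a closed subinterval of $[0,1]$ of length $2h^{1/2}$. Since $1/N\le h$, this interval has $\omega_N$-measure at least $h^{1/2}$. It therefore contains a point $s$ with $\norm{g_s}_H^2\le Ch^{1/2}$. Consequently
\begin{equation}\label{eq:unif}
\max_t\norm{g_t}_H\le Ch^{1/4}\,.
\end{equation}

\smallskip
\noindent\textit{Step 2: the velocity.}
The difference of the masses equals $\langle g_0,1\rangle_H$. Hence \eqref{eq:min} and \eqref{eq:unif} give $B(\rho,m)-B(\rho^\dagger,m^\dagger)\le Ch^{1/4}$. Subtracting the identities \eqref{eq:cal} for the two pairs, and using \eqref{eq:unif} again, we obtain
\[
B_{\nabla u}(\rho,m)\le B_{\nabla u}(\rho^\dagger,m^\dagger)+Ch^{1/4}\le Ch^{1/4}\,.
\]

\smallskip
\noindent\textit{Step 3: the measure.}
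Let $\nu:=\rho_0-\rho_0^\dagger$, and let $\nu_t$ be its transport by $\nabla u$. Lemma \ref{lem:rel} ii), applied to both pairs, gives
\begin{equation}\label{eq:close}
\norm{\rho_t-\rho_t^\dagger-\nu_t}_\flat\le Ch^{1/8}\,.
\end{equation}
Together with \eqref{eq:unif}, this yields $O_{\nabla u}(\nu)\le Ch^{1/8}<h^{1/9}$. We have $\norm{\nu}\le C$ and $\ell(h^{1/9})\ge\ell(h)/9$. Applying \eqref{eq:obs} and then \eqref{eq:holder} to $\nu/C$, we get $\norm{\nu_t}_*\le Ce^{-\ell(h)/C}$ for all $t$. Since $h\le e^{-\ell(h)}$, the second estimate in \eqref{eq:rates} follows from \eqref{eq:close}. The third follows from the second and Lemma \ref{lem:star} i).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Choose a segment $x(s)=x^0+(\varrho s,0,\dots,0)$, $|s|\le1$, inside the ball, with $0<\varrho\le1$. For an integer $L\ge2$, let $\mu^\pm$ be the image of the measure $(1\pm\cos L\vartheta)\,d\vartheta/2\pi$ on $[0,2\pi]$ under $\vartheta\mapsto x(\cos\vartheta)$. By Lemma \ref{lem:star} ii), the periodic functions
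\[
\vartheta\mapsto e_k\big(\Phi_t(x(\cos\vartheta))\big)\,,\qquad|k|_\infty\le K\,,\quad t\in[0,1]\,,
\]
are holomorphic and uniformly bounded on a fixed strip. Hence $\norm{A\mu_t^+-A\mu_t^-}_H\le Ce^{-cL}$.

Put $s=(x_1-x_1^0)/\varrho$. Let $\f(x):=(1-s^2)\cos(L\arccos s)$ on the slab $|s|\le1$, and $\f:=0$ on the rest of the torus. Then $|\f|\le1$, the Lipschitz constant of $\f$ is at most $(L+2)/\varrho$, and
\[
\int\f\,d(\mu^+-\mu^-)=\frac1\pi\int_0^{2\pi}\sin^2\vartheta\,\cos^2L\vartheta\,d\vartheta=\frac12\,.
\]
Thus $\norm{\mu^+-\mu^-}_\flat\ge c/L$, and it remains to take $L=\lceil C\log(1/\delta)\rceil$.
\end{proof}

\subsection{Diffuse minimizers and the number of curves}

For finite $N$, the representation theorem of \cite{bcfr} provides a minimizer of \eqref{eq:tik} of the form
\begin{equation}\label{eq:sparse}
\rho_t=\sum_{i=1}^pc_i\,\delta_{\gamma_i(t)}\,,\qquad c_i>0\,,
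\end{equation}
with $p\le N\dim H$. Neighbouring frames carry nearly the same information, so one might expect $p$ to remain bounded when fixed smooth data are sampled more and more finely. This is not the case.

\begin{cor}\label{cor:diffuse}
Let $K\ge2$ and $\alpha,\beta>0$. There is a ball $U\subset\Omega$ such that, for every $\mu\in\M^+(U)$, one can find $y\in C^\infty([0,1];H)$ with the following properties.
\begin{itemize}
\item[i)] For $N=\infty$, problem \eqref{eq:tik} has a unique minimizer, and it satisfies $\rho_0=\mu$.
\item[ii)] If $\mu\ne0$ has a bounded density, there is $c>0$ such that, for all large finite $N$, every minimizer of the form \eqref{eq:sparse} has $p\ge c\,(\log N)^d$.
\end{itemize}
\end{cor}

\begin{proof}
Take $U$ with closure in $\Omega$, and take $u$ from Proposition \ref{prop:explicit} with a flow that keeps $U$ inside $\Omega$. With $P$ as in Lemma \ref{lem:rel}, set
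\[
(\rho^\dagger,m^\dagger):=T_{\nabla u}\mu\,,\qquad f_t:=\alpha-\beta P_t\in H\,,\qquad y_t:=A\rho_t^\dagger+f_t\,.
\]
Let $(\rho,m)\in\D$ and $g_t:=A(\rho_t-\rho_t^\dagger)$. Since $u_0=u_1=0$, identity \eqref{eq:cal} gives
\[
J_{\alpha,\beta}(\rho,m)-J_{\alpha,\beta}(\rho^\dagger,m^\dagger)=\beta B_{\nabla u}(\rho,m)+\int_0^1\langle f_t,g_t\rangle_H\,dt\,.
\]
Expanding the fidelity term, we find
\begin{equation}\label{eq:Gdiff}
G(\rho,m)-G(\rho^\dagger,m^\dagger)=\beta B_{\nabla u}(\rho,m)+\frac12\norm{g}_N^2+\int\langle f_t,g_t\rangle_H\,d(\omega_\infty-\omega_N)(t)\,.
\end{equation}
For $N=\infty$ the last term is absent, so every minimizer has $B_{\nabla u}(\rho,m)=0$ and $g=0$. As in Part 1 of the proof of Theorem \ref{thm:main}, it equals $(\rho^\dagger,m^\dagger)$. This proves i).

For finite $N$, minimizers have mass and energy bounded independently of $N$. Thus $g$ is bounded in $C^{1/2}$, and the last term of \eqref{eq:Gdiff} is $O(N^{-1/2})$. It follows that
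\[
B_{\nabla u}(\rho,m)+\norm{g}_N^2\le CN^{-1/2}\,.
\]
Steps 1 and 3 in the proof of Theorem \ref{thm:stab} now apply with $h=N^{-1/2}$ and $\ell=\ell_0$. They give $\norm{\rho_0-\mu}_\flat\le C/\log N$. In particular $\rho_0\ne0$ for large $N$.

Suppose that \eqref{eq:sparse} holds. Since $\mu$ has a bounded density, the balls of radius $cp^{-1/d}$ around the points $\gamma_i(0)$ carry at most half of its mass. Testing with $\min\{1,\min_i\operatorname{dist}(\cdot,\gamma_i(0))\}$ gives $\norm{\rho_0-\mu}_\flat\ge cp^{-1/d}$, and ii) follows.
\end{proof}

\begin{rem}
Two quantitative questions remain open. We do not know whether almost every band-limited potential flow is $\ell_0$-observable, which would close the gap of order $\log\log(1/\delta)$ between Theorem \ref{thm:stab} and Proposition \ref{prop:lower}. Nor do we know how fast the minimal number of curves can grow for fixed smooth data. Corollary \ref{cor:diffuse} and \cite{bcfr} place the worst case between $(\log N)^d$ and $N$.
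\end{rem}

\end{document}
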